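# A Short Proof of Exactness for the Trust-Region Subproblem with Two Parallel Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer and Anstreicher showed that minimizing a quadratic function over the unit ball cut by two parallel half-spaces is equivalent to a semidefinite program with one additional linear constraint and two second-order-cone constraints. More precisely, every extreme point of their relaxation has rank one. We give a short, self-contained proof of this theorem. One step of Cholesky factorization and one move to the boundary of the feasible region split any point of higher rank into two other feasible points. No rank bound, perturbation argument or prior result on the trust-region subproblem is used. The same construction handles one cut or none, and it recovers an optimal solution from an exact solution of the relaxation.

**Keywords:** trust-region subproblem, semidefinite programming, second-order cone programming, convex hull.

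**Mathematics Subject Classification:** 90C20, 90C22, 90C26.

## 1 Introduction

The *trust-region subproblem* (TRS) asks for the minimum of a possibly nonconvex quadratic $x^TQx+c^Tx$ subject to $\|x\|\le 1$. Its value does not change when $xx^T$ is replaced by a matrix variable $X$ with $\operatorname{trace}(X)\le 1$ and $X\succeq xx^T$ [9]. Once linear cuts are imposed, this semidefinite relaxation can have a gap.

For one cut (TRS1), Sturm and Zhang [11] closed the gap with a second-order-cone constraint, obtained by multiplying the cut by $\|x\|\le1$ and linearizing. It is called an SOC-RLT constraint, by analogy with the RLT constraints of [10], which linearize the product of two cuts. Ye and Zhang [12] solved the problem with two parallel cuts (TRS2p) in polynomial time and asked for an exact convex formulation. Burer and Anstreicher [4, Theorem 2] supplied one. They proved that, with both SOC-RLT constraints and the RLT constraint in place, every extreme point of the relaxation satisfies $X=xx^T$.

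The proof in [4] distinguishes cases according to which constraints are active. It uses five lemmas, Pataki's rank bound [8], a perturbation argument and an appendix of algebraic identities. Burer and Yang [5] extended exactness to any number of cuts that do not intersect within the ball. Burer [2] surveys these results, and related rank-one theorems appear in [1, 3]. As far as we know, the later proofs that cover TRS2p also examine the active constraints at an extreme point and fall back on the rank-one property of a simpler relaxation.

In this paper, we prove the theorem of [4] by a single construction that applies to every feasible $(x,X)$ with $X\ne xx^T$. Take the first nonzero Cholesky column $d$ of $X-xx^T$, and move from $x$ along $d$ to the last feasible point $p=x+td$. The constraints of the relaxation force the opposite point $q=x-d/t$ to be feasible too. The rest of $X-xx^T$ is then shared between $p$ and $q$ in proportion to their slacks in the ball constraint.

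The pair $x+td$, $x-d/t$ is not new. It is the plane rotation behind the rank-one decomposition of [11], written in affine coordinates. Lemmas 4 and 5 of [4] use this pair with a fixed value of $t$, together with the same residual matrix up to scaling. For the ball without cuts, a related explicit decomposition along eigenvectors of $X-xx^T$ is given in [7, Appendix C]. Our contribution is to let the feasible region determine $t$ and to share the residual between both points. These two choices remove the need to know which constraints of the relaxation are active.

Section 2 contains the entire proof. Section 3 derives the results for one cut and no cuts, and Section 4 turns the proof into a procedure for recovering solutions. We do not reprove the more general theorem of [5].

**Notation.** Norms are Euclidean. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite, and $X\bullet Y:=\operatorname{trace}(XY)$. Column $j$ of $X$ is written $X_{\cdot j}$.

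## 2 TRS with two parallel cuts

Fix $l<u$. As in [4], we choose coordinates in which the cuts act on $x_1$, so that

$$
v(\mathrm{TRS2p}):=\min\{x^TQx+c^Tx: x\in F\},\qquad F:=\{x\in\mathbb R^n: l\le x_1\le u,\ \|x\|\le1\}.
$$

The relaxation is $r(\mathrm{TRS2p}):=\min\{Q\bullet X+c^Tx:(x,X)\in R\}$, where $R$ is the set of pairs $(x,X)$, with $X$ symmetric, that satisfy

$$X_{11}+lu\le(l+u)x_1,\tag{1a}$$

$$\|X_{\cdot1}-lx\|\le x_1-l,\tag{1b}$$

$$\|ux-X_{\cdot1}\|\le u-x_1,\tag{1c}$$

$$\operatorname{trace}(X)\le1,\qquad X\succeq xx^T.\tag{1d}$$

Note that (1a)–(1c) hold whenever $x\in F$ and $X_{\cdot1}=x_1x$. Indeed, they then read $(x_1-l)(u-x_1)\ge0$, $(x_1-l)\|x\|\le x_1-l$ and $(u-x_1)\|x\|\le u-x_1$.

We will use one identity. Given $x,d\in\mathbb R^n$ and $t>0$, set

$$
p:=x+td,\qquad q:=x-d/t,\qquad \lambda:=\frac1{1+t^2}\in(0,1).
$$

Since $\lambda t=(1-\lambda)/t$ and $\lambda t^2+(1-\lambda)/t^2=1$,

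$$
\lambda p+(1-\lambda)q=x,\qquad \lambda pp^T+(1-\lambda)qq^T=xx^T+dd^T.\tag{2}
$$

Taking traces gives

$$
\lambda(1-\|p\|^2)+(1-\lambda)(1-\|q\|^2)=1-\|x\|^2-\|d\|^2.\tag{3}
$$

The following lemma selects $t$.

**Lemma 1.** *Let $x,d\in\mathbb R^n$ with $d\ne0$ and $d_1\ge0$, and put $\alpha:=x_1-l$ and $\beta:=u-x_1$. Suppose that*

$$
\text{(a) } d_1^2\le\alpha\beta,\qquad
\text{(b) } \|\alpha x+d_1d\|\le\alpha,\qquad
\text{(c) } \|\beta x-d_1d\|\le\beta,\qquad
\text{(d) } \|x\|^2+\|d\|^2\le1.
$$

*Then there is $t>0$ such that $p=x+td$ and $q=x-d/t$ both belong to $F$.*

*Proof.* By (b)–(d), $x\in F$ and $\|x\|<1$. Since $F$ is compact, there is a largest $t$ with $p=x+td\in F$.

We first show that $t>0$ and $l\le q_1\le u$. If $d_1=0$, this is clear, because $\|x\|<1$ and moving along $d$ does not change the first coordinate. If $d_1>0$, then $\alpha,\beta>0$ by (a). The point $x+(d_1/\alpha)d$ lies in the ball by (b), and its first coordinate lies in $[x_1,u]$ by (a). Hence $t\ge d_1/\alpha>0$, and so $q_1=x_1-d_1/t\in[l,x_1]$.

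It remains to show that $\|q\|\le1$. By maximality of $t$, either $\|p\|=1$, or else $d_1>0$ and $p_1=u$. In the first case, $\|q\|\le1$ by (3) and (d). In the second, $t=\beta/d_1$ and $q=(\beta x-d_1d)/\beta$, so $\|q\|\le1$ by (c). $\square$

**Theorem 1** (Burer and Anstreicher [4, Theorem 2]). *Every extreme point $(x,X)$ of $R$ satisfies $X=xx^T$.*

*Proof.* Let $(x,X)\in R$ with $S:=X-xx^T\ne0$. We show that $(x,X)$ is not extreme. Since $S\succeq0$, there is a smallest index $j$ with $S_{jj}>0$. Define

$$
d:=S_{\cdot j}/\sqrt{S_{jj}}\ne0,\qquad W:=S-dd^T .
$$

The Cauchy–Schwarz inequality $(y^TS_{\cdot j})^2\le S_{jj}\,y^TSy$ shows that $W\succeq0$. Also $d_1\ge0$ and $W_{\cdot1}=0$. This is immediate if $j=1$. If $j>1$, then $S_{11}=0$, so the first row and column of $S$ vanish and $d_1=0$.

Thus $X_{\cdot1}=x_1x+d_1d$, and (1a)–(1c) are exactly conditions (a)–(c) of Lemma 1. The trace constraint becomes

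$$
\rho:=1-\|x\|^2-\|d\|^2\ \ge\ \operatorname{trace}(W)\ \ge\ 0,
$$

which gives (d). Let $p,q\in F$ be the points provided by the lemma.

Set $V:=W/\rho$ if $\rho>0$. If $\rho=0$, then $W=0$, and we set $V:=0$. Either way, $W=\rho V$, $V\succeq0$, $V_{\cdot1}=0$ and $\operatorname{trace}(V)\le1$. For $z\in F$, define

$$
X^z:=zz^T+(1-\|z\|^2)V.
$$

Then $X^z\succeq zz^T$, $\operatorname{trace}(X^z)\le1$ and $X^z_{\cdot1}=z_1z$, so $(z,X^z)\in R$. Finally, (2) and (3) give

$$
\lambda\,(p,X^p)+(1-\lambda)\,(q,X^q)=(x,\ xx^T+dd^T+\rho V)=(x,X).\tag{4}
$$

Since $p\ne q$ and $0<\lambda<1$, the point $(x,X)$ is not extreme. $\square$

**Corollary 1.** $R=\operatorname{conv}\{(z,zz^T):z\in F\}$, *and* $r(\mathrm{TRS2p})=v(\mathrm{TRS2p})$ *for all $Q$ and $c$.*

*Proof.* The set $R$ is compact and convex, so it is the convex hull of its extreme points. These have the form $(z,zz^T)$ by Theorem 1, and $z\in F$ by (1b)–(1d). Conversely, every such pair lies in $R$. The optimal values agree because the objective is linear in $(x,X)$. (If $F$ is empty, both are $+\infty$.) $\square$

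For comparison, the points $z^1,z^2$ in [4, Lemma 4] are our $p,q$ for the fixed value $t=\beta/d_1$, and all of $W$ is attached there to $z^1$. That point can lie outside the ball. For example, with $u=-l=\tfrac12$, $x=0$, $d=(0.1,\,0.2)^T$ and $X=dd^T$, it is $(0.5,\,1)^T$. The decomposition is therefore used in [4] only when suitable constraints are active, and the remaining cases need other arguments. The decomposition (4) is valid at every point of $R$ with $X\ne xx^T$.

## 3 TRS with one cut

The results for TRS1 [11] and TRS [9] were not used above. They follow from the same proof by deleting constraints.

**Theorem 2.** *Every extreme point of the set defined by (1c) and (1d) satisfies $X=xx^T$. The same is true of the set defined by (1d) alone.*

*Proof.* For the first set, take $F=\{x:x_1\le u,\ \|x\|\le1\}$. Lemma 1 then holds with hypotheses (c) and (d) only. These give $x\in F$ and $\|x\|<1$. If $d_1>0$, then (c) also forces $\beta>0$. Hence the largest $t$ with $x+td\in F$ is positive, and $q_1\le x_1\le u$. The proof that $\|q\|\le1$ is unchanged.

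For the second set, take $F$ to be the ball. The largest $t$ is positive and gives $\|p\|=1$, so $\|q\|\le1$ by (3) and (d).

In both cases, the proof of Theorem 1 now applies with the deleted constraints ignored. $\square$

## 4 Recovering a solution

Recovery of optimal solutions from these relaxations has been studied in [11] for one cut and in [6] for non-intersecting cuts. For parallel cuts, it suffices to iterate (4).

**Proposition 1.** *Given $(x,X)\in R$, one can compute $z\in F$ with $z^TQz+c^Tz\le Q\bullet X+c^Tx$ using $O(n^3)$ exact arithmetic operations and comparisons and $O(n)$ square roots. In particular, if $(x,X)$ is optimal for the relaxation, then $z$ is optimal for* TRS2p.

*Proof.* If $X=xx^T$, return $x$. Otherwise, form (4), replace $(x,X)$ by whichever of $(p,X^p)$ and $(q,X^q)$ has the smaller objective value, and repeat. By linearity, the objective value never increases.

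The number $t$ is the positive root of $\|x+td\|^2=1$, replaced by $\beta/d_1$ if $d_1>0$ and this value is smaller. One step therefore takes $O(n^2)$ operations and two square roots.

The first $j-1$ columns of $S$ vanish, so the first $j$ columns of $W$ vanish. The new matrix $X-xx^T$ is a nonnegative multiple of $W$. Hence $j$ increases at each step, and there are at most $n$ steps. $\square$
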